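# A short proof of nonparametric identification of stochastic block models under a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the identification theorem of Jochmans (2024) for weighted stochastic block models. The theorem assumes that the distributions of edge weights along a path of length $q$, given the community of the starting node, are linearly independent. The number of communities is then identified from graphs with $2q+1$ nodes. The community sizes and the conditional distributions of edge weights are identified, up to labelling, from graphs with $2q+s+1$ nodes, where $s\le q$ is any length at which the path distributions are pairwise distinct. The proof rests on one observation: weighting the data by a function of one path makes two other paths independent exactly when the weight isolates a single community. It uses no matrix decomposition and no external identification result. We also give a brief derivation of the limit distribution of Jochmans's estimator, for many independent networks of fixed size and a known number of communities, without his condition of simple eigenvalues.

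**Keywords:** identification, mixture, network, reweighting, stochastic block model

## 1 Introduction

Outcomes recorded on pairs of agents often depend on traits that the analyst does not see. The stochastic block model of Holland, Laskey and Leinhardt (1983) represents these traits by a finite number of latent communities. In its weighted version, each pair of communities has its own unrestricted distribution of edge weights. When the data consist of small networks, nodes cannot be classified consistently, and the parameters must be learned from the distribution of a graph of fixed size.

Jochmans (2024, Propositions 1 and 2) showed that this is possible under a rank condition on the distributions of edge weights along paths. His proof obtains the number of communities from results of Kwon and Mbakop (2021). It then selects a grid of evaluation points, whitens a collection of moment matrices by an eigendecomposition, and invokes the uniqueness theorem for joint diagonalization of Belouchrani, Abed-Meraim, Cardoso and Moulines (1997). A last step removes the sign and permutation matrices that this theorem leaves undetermined.

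We prove the same theorem, with the same numbers of nodes, without any of these steps. Take three paths that leave a common node, and weight the data by a function of the first. Under the rank condition, the weight can turn the community sizes into any vector we like. The other two paths are independent under the weighted distribution precisely when that vector is a point mass. The weights that isolate a community can therefore be recognized from the observable distribution. Every parameter is then a weighted expectation, or the reciprocal of one.

Related identification results have different hypotheses and use more machinery. Allman, Matias and Rhodes (2011, Theorems 14 and 15) apply the theorem of Kruskal (1977) to graphs with nine nodes. They take the number of communities as known and require all the edge-weight distributions to be linearly independent. Celisse, Daudin and Pierre (2012, Theorem 2.1) treat binary edges with distinct expected degrees, using Hankel determinants and Vandermonde matrices. Grzesik, Král' and Pikhurko (2023) determine a binary block model among all graphons, from graphs whose size grows with the number of communities. For the theorem considered here, we know of no proof other than the original one. That proof can be shortened with the eigenvector argument of Jennrich (in Harshman 1970; see also Hu 2008). One then still needs a grid, a matrix inverse, a way to separate eigenvalues, and a normalization of eigenvectors. These appear below only in Section 4, as a means of computation.

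Several of our ingredients are borrowed. The configurations of paths are those of Jochmans (2024). Weights that turn marginal moments into conditional moments are used by Bonhomme, Jochmans and Robin (2016, 2017), who construct them by diagonalization. Characterizing latent classes by independence goes back to latent structure analysis (Lazarsfeld and Henry 1968). The algebraic counterpart is to find the rank-one members of a linear space of matrices (Jiang and Sidiropoulos 2004, De Lathauwer 2006). Kanamori, Hirose and Yamamoto (2026) use independence to recover mixture components as affine combinations of observed mixtures. Lemma 1 below is an instance of this principle. Our contribution is to take it as the *definition* of the weights, which makes the rest of the identification argument a direct calculation.

Section 2 describes the model. Section 3 contains the complete proof of identification. Section 4, on which that proof does not depend, shows how to compute the weights and revisits the limit theory.

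## 2 Stochastic block model

Each of $n$ nodes has a latent community $Z_i\in\{1,\dots,r\}$. The $Z_i$ are independent, with
$$p_z:=\mathbb P(Z_i=z)>0 .$$
Each unordered pair of distinct nodes carries an observed edge weight $X_{i,j}\in\mathcal X\subseteq\mathbb R$. Given all the communities, the edge weights are independent, and $X_{i,j}$ has distribution function $P_{Z_iZ_j}$, where $P_{zz'}=P_{z'z}$. An absent edge may be coded as a zero. For a function $\varphi$ with $\mathbb E|\varphi(X_{1,2})|<\infty$, write
$$\varphi_{zz'}:=\mathbb E\big(\varphi(X_{1,2})\mid Z_1=z,\ Z_2=z'\big).$$

A *path* of length $k$ from node $i$ is a vector $(X_{i,i_1},X_{i_1,i_2},\dots,X_{i_{k-1},i_k})$ in which the nodes $i,i_1,\dots,i_k$ are distinct. Its distribution function given $Z_i=z$ is denoted by $G_z(x)$, for $x\in\mathcal X^k$. The dimension of the argument indicates the length.

We use two properties of the model.

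- Paths from node 1 that have no other node in common are independent given $Z_1$.
- Two node-disjoint paths from nodes 1 and 2, and the edge weight $X_{1,2}$, are mutually independent given $(Z_1,Z_2)$. The conditional distribution of each path depends only on the community of its own starting node.

Both follow by conditioning on all communities and then integrating out those of the non-starting nodes, each of which lies on one path only.

## 3 Identification

Fix integers $1\le s\le q$.

**Assumption 1.** *The functions $G_1,\dots,G_r$ are (i) linearly independent on $\mathcal X^q$ and (ii) pairwise distinct on $\mathcal X^s$.*

Part (i) is the rank condition of Jochmans (2024). Part (ii) only describes the integer $s$ in his Proposition 2, and it follows from (i) when $s=q$. A parameter is *identified* if it is the same, up to a relabelling of the communities, in all models that satisfy the stated assumption and generate the same distribution of edge weights. The number of communities may differ between the models being compared.

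Let $Y$, $Y'$ and $Y''$ be paths of lengths $q$, $q$ and $s$ from node 1, with no other node in common. For a bounded measurable function $h$ on $\mathcal X^q$, define the vector $w(h)\in\mathbb R^r$ by
$$w_z(h):=p_z\,\mathbb E\big(h(Y)\mid Z_1=z\big).$$
Conditional independence gives, for bounded $f$ and $g$,
$$\mathbb E\big(h(Y)f(Y')g(Y'')\big)=\sum_{z=1}^r w_z(h)\,\mathbb E\big(f(Y')\mid Z_1=z\big)\,\mathbb E\big(g(Y'')\mid Z_1=z\big).\tag{1}$$
Thus weighting by $h(Y)$ replaces the community sizes $p_z$ by the possibly negative numbers $w_z(h)$.

Under Assumption 1(i), *every vector in $\mathbb R^r$ equals $w(h)$ for some $h$.* Indeed, the map $w$ is linear. If $v$ is orthogonal to its range, then taking $h=\mathbb 1\{\,\cdot\le x\}$ gives $\sum_z v_z\,p_z\,G_z(x)=0$ for all $x\in\mathcal X^q$, and so $v=0$.

**Proposition 1.** *Under Assumption 1(i), $r$ is identified from the distribution of a graph with $2q+1$ nodes.*

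*Proof.* As $h$ varies, the functions
$$x\mapsto\mathbb E\big(h(Y)\,\mathbb 1\{Y'\le x\}\big)=\sum_z w_z(h)\,G_z(x)$$
fill out the span of $G_1,\dots,G_r$, which has dimension $r$. The left-hand side is observable and involves $2q+1$ nodes. $\square$

We turn to the other parameters. Call $h$ a *selector* if $\mathbb E(h(Y))=1$ and weighting by $h(Y)$ makes $Y'$ and $Y''$ independent, in the sense that
$$\mathbb E\big(h(Y)\,\mathbb 1\{Y'\le x\}\,\mathbb 1\{Y''\le y\}\big)=\mathbb E\big(h(Y)\,\mathbb 1\{Y'\le x\}\big)\;\mathbb E\big(h(Y)\,\mathbb 1\{Y''\le y\}\big)\tag{2}$$
for all $x\in\mathcal X^q$ and $y\in\mathcal X^s$. The set of selectors is determined by the distribution of a graph with $2q+s+1$ nodes. Write $e_1,\dots,e_r$ for the unit vectors of $\mathbb R^r$.

**Lemma 1.** *Under Assumption 1, $h$ is a selector if and only if $w(h)=e_z$ for some $z$.*

*Proof.* Put $w:=w(h)$ and $\bar G(y):=\sum_z w_zG_z(y)$. By (1), $h$ is a selector if and only if $\sum_z w_z=1$ and
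$$\sum_z w_z\big(G_z(y)-\bar G(y)\big)\,G_z(x)=0\qquad\text{for all }x\in\mathcal X^q,\ y\in\mathcal X^s .$$
Unit vectors satisfy both conditions. Conversely, Assumption 1(i) forces each coefficient $w_z(G_z(y)-\bar G(y))$ to vanish. Hence $G_z=\bar G$ on $\mathcal X^s$ whenever $w_z\ne0$. By Assumption 1(ii) this happens for at most one $z$, and the $w_z$ sum to one. $\square$

So each selector belongs to one community. Each community has a selector, because $w$ is onto. Let $h$ and $h'$ be selectors of $z$ and $z'$. Then (1) gives
$$\mathbb E\big(h(Y)\,h'(Y')\big)=\sum_a\frac{w_a(h)\,w_a(h')}{p_a}=\frac{\mathbb 1\{z=z'\}}{p_z}.\tag{3}$$
If $Y_1$ and $Y_2$ are node-disjoint paths of length $q$ from nodes 1 and 2, conditioning on $(Z_1,Z_2)$ gives
$$\mathbb E\big(h(Y_1)\,\varphi(X_{1,2})\,h'(Y_2)\big)=\sum_{a,b}w_a(h)\,\varphi_{ab}\,w_b(h')=\varphi_{zz'} .\tag{4}$$
This expectation involves $2q+2\le 2q+s+1$ nodes.

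Equation (3) reveals whether two selectors belong to the same community. Pick one selector from each of the resulting classes and number them $h_1,\dots,h_r$, thereby labelling the communities. Then
$$p_z=\frac1{\mathbb E\big(h_z(Y)\,h_z(Y')\big)},\qquad P_{zz'}(x)=\mathbb E\big(h_z(Y_1)\,\mathbb 1\{X_{1,2}\le x\}\,h_{z'}(Y_2)\big).$$
This completes the proof of the main result.

**Proposition 2.** *Under Assumption 1, the $p_z$ and the $P_{zz'}$ are identified, up to one common labelling of the communities, from the distribution of a graph with $2q+s+1$ nodes.*

Taking $s=q$ shows that $3q+1$ nodes suffice under the rank condition alone.

Part (ii) of the assumption need not be imposed on a competing model, because the observable distribution reveals whether it holds. Suppose that (i) holds but that $G_z=G_{z'}$ on $\mathcal X^s$ for some $z\ne z'$. Then every $h$ with $w(h)=te_z+(1-t)e_{z'}$ is a selector. The moment $\mathbb E(h(Y)h(Y'))=t^2/p_z+(1-t)^2/p_{z'}$ is therefore unbounded over selectors, whereas under (ii) it takes at most $r$ values.

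The proof also makes no use of the shape of a path. It applies unchanged to any fixed collection of edges among a starting node and $q$ (or $s$) further nodes. For example, suppose that edges are binary, that $r\ge2$, and that the probabilities $d_z:=\mathbb P(X_{1,2}=1\mid Z_1=z)$ are distinct. In a star with $r-1$ edges whose center is in community $z$, the first $k$ edges are all absent with probability $(1-d_z)^k$, for $0\le k\le r-1$. These numbers form a nonsingular Vandermonde matrix. Assumption 1 thus holds for stars with $q=r-1$ and $s=1$, and $2r$ nodes suffice. This is the undirected case of Theorem 2.1 of Celisse, Daudin and Pierre (2012).

## 4 Estimation

The selectors can be computed explicitly. By Assumption 1 there is a set $\mathcal Q\subseteq\mathcal X^q$ of $r$ points for which the matrix $G:=(G_z(x))_{x\in\mathcal Q,\,z}$ is invertible. There is also a finite set $\mathcal S\subseteq\mathcal X^s$ on which the $G_z$ are pairwise distinct. Let $\psi(Y)$ be the vector of indicators $\mathbb 1\{Y\le x\}$ for $x\in\mathcal Q$. The moment matrices of Jochmans (2024) are
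$$A:=\mathbb E\big(\psi(Y)\psi(Y')^\top\big),\qquad A_y:=\mathbb E\big(\psi(Y)\,\mathbb 1\{Y''\le y\}\,\psi(Y')^\top\big)\quad(y\in\mathcal S),$$
and
$$A_\varphi:=\mathbb E\big(\psi(Y_1)\,\varphi(X_{1,2})\,\psi(Y_2)^\top\big).$$
We write $A_1$ for the last of these when $\varphi\equiv1$. With $D:=\operatorname{diag}(p_1,\dots,p_r)$ we have $A=GDG^\top$, so a valid $\mathcal Q$ is recognized by $A$ being nonsingular.

Because $w(c^\top\psi)=DG^\top c$, each community has exactly one selector of the form $c_z^\top\psi$. Equation (1) gives $A_yc_z=G_z(y)\,Ac_z$. Hence the $c_z$ are eigenvectors of $A^{-1}\sum_{y\in\mathcal S}t_yA_y$, with eigenvalues $\sum_y t_yG_z(y)$. These eigenvalues are distinct for all $t$ outside a finite union of hyperplanes, and the condition $\mathbb E(c_z^\top\psi(Y))=1$ fixes scale and sign. A single eigenproblem thus delivers all the parameters.

Selectors also describe the target of Jochmans's estimator. Let $W$ have columns $\sqrt{p_z}\,c_z$. By (1), (3) and (4),
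$$W^\top AW=I,\qquad W^\top A_yW=D_y:=\operatorname{diag}\big(G_1(y),\dots,G_r(y)\big),$$
and $\Theta_\varphi:=W^\top A_\varphi W$ has entries $\sqrt{p_zp_{z'}}\,\varphi_{zz'}$.

Suppose that we observe $m$ independent networks of size $n\ge2q+s+1$, that $r$ is known, and that $\mathcal Q$ and $\mathcal S$ are fixed as above. For network $i$, let $\hat A_i$, $\hat A_{y,i}$ and $\hat A_{\varphi,i}$ be the averages of the random matrices inside the three expectations over all ordered tuples of distinct nodes. These averages are unbiased and symmetric. Let $\hat A$, $\hat A_y$ and $\hat A_\varphi$ be their means across networks, and let $\hat W$ solve
$$\min_{U}\ \sum_{y\in\mathcal S}\sum_{z\ne z'}(U^\top\hat A_yU)_{zz'}^2\qquad\text{subject to}\qquad U^\top\hat AU=I .\tag{5}$$
The matrix $\hat A$ is positive definite with probability approaching one. The feasible matrices are then the products of a whitening matrix and an orthogonal matrix, so (5) defines the same estimator as in Jochmans (2024). With $\hat\Theta_\varphi:=\hat W^\top\hat A_\varphi\hat W$, his estimators of the parameters are
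$$\hat p_z:=(\hat\Theta_1)_{zz},\qquad\hat\varphi_{zz'}:=(\hat\Theta_\varphi)_{zz'}\big/(\hat\Theta_1)_{zz'} .$$

To state their limit behavior, put
$$B_i:=W^\top(\hat A_i-A)W,\quad B_{y,i}:=W^\top(\hat A_{y,i}-A_y)W,\quad B_{\varphi,i}:=W^\top(\hat A_{\varphi,i}-A_\varphi)W .$$
Let $\delta_{zz'}(y):=G_z(y)-G_{z'}(y)$, and define the matrix $L_i$ by
$$(L_i)_{zz}:=-\tfrac12(B_i)_{zz},\qquad (L_i)_{zz'}:=-\frac{\sum_{y\in\mathcal S}\delta_{zz'}(y)\,\big(B_{y,i}-G_{z'}(y)B_i\big)_{zz'}}{\sum_{y\in\mathcal S}\delta_{zz'}(y)^2}\quad(z\ne z').$$
The denominators are positive by the choice of $\mathcal S$. Finally, let
$$\Xi_{\varphi,i}:=B_{\varphi,i}+L_i^\top\Theta_\varphi+\Theta_\varphi L_i .$$

**Proposition 3.** *Let Assumption 1 hold, and let $m\to\infty$ with $n$ fixed in the sampling scheme above. The columns of $\hat W$ can be ordered and signed so that, for every $\varphi$ with $\mathbb E(\varphi(X_{1,2})^2)<\infty$,*
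$$\sqrt m\,(\hat\Theta_\varphi-\Theta_\varphi)=\frac1{\sqrt m}\sum_{i=1}^m\Xi_{\varphi,i}+o_p(1).$$
*For any finite collection of such functions, the left-hand sides are jointly asymptotically normal, with mean zero and the covariances of the $\Xi_{\varphi,i}$.*

The proof is in the Appendix. The result corresponds to Proposition 3 of Jochmans (2024), but it does not require the eigenvalues of $A$ to be simple, because the eigenvectors of $\hat A$ are never expanded. The influence function is derived directly and has not been matched term by term with his Kronecker-product expression. The delta method gives the following consequence.

**Corollary 1.** *Under the conditions of Proposition 3, $\sqrt m(\hat p_z-p_z)$ and $\sqrt m(\hat\varphi_{zz'}-\varphi_{zz'})$ are asymptotically normal with mean zero. Their asymptotic variances are the variances of*
$$(\Xi_{1,i})_{zz}\qquad\text{and}\qquad(\Xi_{\varphi,i}-\varphi_{zz'}\,\Xi_{1,i})_{zz'}\big/\sqrt{p_zp_{z'}},$$
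*respectively.*

## Appendix

**Proof of Proposition 3.** We use the standard perturbation argument for joint diagonalizers (Cardoso 1994, Bonhomme and Robin 2009), carried out in the basis of selectors.

Let $B$, $B_y$, $B_\varphi$ and $\bar L$ be the sample means of $B_i$, $B_{y,i}$, $B_{\varphi,i}$ and $L_i$. The summands are independent and identically distributed, with mean zero and finite variance, so all four means are $O_p(m^{-1/2})$. Write $\hat W=WT$. By (5), $T$ minimizes the sum of the squared off-diagonal entries of the matrices
$$C_y:=T^\top(D_y+B_y)T,\qquad y\in\mathcal S,$$
subject to $T^\top(I+B)T=I$.

*Consistency.* Consider any sequence along which $B$ and the $B_y$ tend to zero. The constraint keeps $T$ bounded, and the criterion tends to zero at the feasible point $(I+B)^{-1/2}$. Every limit point of $T$ is therefore an orthogonal matrix that diagonalizes all the $D_y$. Its columns are common eigenvectors of the $D_y$. Each column has a single nonzero entry, because the $G_z$ are distinct on $\mathcal S$.

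It follows that the distance from $T$ to the set of signed permutation matrices tends to zero in probability. Problem (5) is invariant to the order and signs of the columns, so we may take $T=I+L$ with $L=o_p(1)$.

*Expansion.* Write $\approx$ for equality up to $o_p(\|L\|+m^{-1/2})$. The constraint gives
$$L+L^\top\approx-B.\tag{A.1}$$
Hence, for $z\ne z'$,
$$\begin{aligned}(C_y)_{zz'}&\approx(B_y)_{zz'}+G_z(y)L_{zz'}+G_{z'}(y)L_{z'z}\\&\approx\big(B_y-G_{z'}(y)B\big)_{zz'}+\delta_{zz'}(y)\,L_{zz'}.\end{aligned}\tag{A.2}$$

Rotating columns $z$ and $z'$ of $T$ preserves the constraint and the Frobenius norm of each $C_y$. The sum of the squared diagonal entries is therefore maximal at angle zero. There, the derivatives of $(C_y)_{zz}$ and $(C_y)_{z'z'}$ with respect to the angle are $2(C_y)_{zz'}$ and $-2(C_y)_{zz'}$. Thus
$$\sum_{y\in\mathcal S}\big((C_y)_{zz}-(C_y)_{z'z'}\big)\,(C_y)_{zz'}=0 .$$
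The first factor is $\delta_{zz'}(y)+o_p(1)$ and the second is $O_p(\|L\|+m^{-1/2})$. Consequently $\sum_y\delta_{zz'}(y)(C_y)_{zz'}\approx0$.

Substituting (A.2) gives $L_{zz'}\approx\bar L_{zz'}$, and (A.1) gives $L_{zz}\approx\bar L_{zz}$. It follows first that $L=O_p(m^{-1/2})$ and then that $L=\bar L+o_p(m^{-1/2})$. Therefore
$$\hat\Theta_\varphi=(I+L)^\top(\Theta_\varphi+B_\varphi)(I+L)=\Theta_\varphi+B_\varphi+\bar L^\top\Theta_\varphi+\Theta_\varphi\bar L+o_p(m^{-1/2}).$$
This is the stated expansion, and the central limit theorem gives the joint normality. $\square$
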